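\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\topic}[1]{\vspace{0.2cm}\noindent{\bf #1:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\hP}{\widehat{P}}
\newcommand{\bQ}{\overline{Q}}
\newcommand{\calC}{\mathcal{C}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Learning Mixtures of Bayesian Networks without Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study density estimation for a mixture of $k$ Bayesian networks on $n$ variables, with no assumption on the weights or the conditional probability tables. Published algorithms take time exponential in $k$ or need separation or rank conditions. We reduce the problem, with quasi-polynomial overhead, to agnostically learning a single conjunction. For bounded in-degree and accuracy $\eps$, this gives time $\exp(n^{1/3}\polylog(nk/\eps))$ on every known graph. It gives time $\exp(n^{1/2}\polylog(nk/\eps))$ when each component has its own unknown graph and only the order of the variables is known. On known graphs of polylogarithmic treewidth, or with polylogarithmically many ancestors per vertex, the time is quasi-polynomial in $n$, $k$ and $1/\eps$. All of the algorithms are agnostic, so the data need not come from a mixture. We also prove a converse. When the networks may read covariates, agnostically learning their mixtures is equivalent to agnostically learning conjunctions.
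\end{abstract}

\section{Background}

A Bayesian network generates a string $x\in\{0,1\}^n$ one bit at a time. The bias of bit $v$ is read from a table, in the row selected by the values of the parents of $v$ in a directed acyclic graph $G$. In a mixture $P^*=\sum_{i=1}^k w_iP_i$, a hidden label $i$ is drawn first, and the whole string is generated from the tables of $P_i$. We receive independent strings without their labels.

\topic{Mixtures of coins and of product distributions}
If $G$ is empty and the bits of a component share one bias, this is the $k$-coin model, also called the sparse Hausdorff moment problem. Fan and Li \cite{FL} gave fast algorithms for it and for its high-dimensional version. Their algorithms need no separation between components and no lower bound on the weights. Allowing a different bias for each bit gives mixtures of product distributions.

\topic{Mixtures of Bayesian networks}
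Fan and Li end by pointing to mixtures of Bayesian networks as the general problem behind theirs. Without separation, the parameters of such a mixture are not identifiable even when $G$ is empty. The distribution itself can still be learned from polynomially many samples when the in-degree is bounded. We ask how much computation this takes.

\subsection{Applications and connections to prior work}

\topic{Causal inference}
The label models a hidden confounder that acts on every observed variable. Gordon, Mazaheri, Rabani and Schulman \cite{GMRS23} identify the parameters on a known graph of bounded degree. They condition on Markov boundaries and call an algorithm for product mixtures \cite{GMRS21}. This needs separation and time exponential in $k$.

\topic{Latent classes, trees and Markov chains}
For the empty graph, Feldman, O'Donnell and Servedio \cite{FOS} and Chen and Moitra \cite{CM} learn the distribution without separation, in time exponential in $k$. Chen and Moitra obtain quasi-polynomial time when every bias is $0$, $1/2$ or $1$. Guarantees for mixtures of trees \cite{MJ,AHHK} and of Markov chains \cite{GKV} have relied on rank conditions.

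\section{Our Contributions}

\noindent{\bf Algorithms.}
Table~\ref{tab:results} compares our bounds with earlier ones. For $k\ge n$ and arbitrary tables, we know of no published algorithm for mixtures of Bayesian networks that takes time $2^{o(n)}$.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|c|c|}
\hline
Reference & Graph & Running Time & Separation\\ \hline
\cite{GMRS21} & empty & $2^{O(k^2)}n^{O(k)}$ & Yes\\ \hline
\cite{GMRS23} & known, bounded degree & exponential in $k$ & Yes\\ \hline
\cite{FOS} & empty & $(n/\eps)^{O(k^3)}$ & No\\ \hline
\cite{CM} & empty & $k^{O(k^3)}(n/\eps)^{O(k^2)}$ & No\\ \hline
Theorem~\ref{thm:tw} & known, polylogarithmic treewidth & $\exp(\polylog(nk/\eps))$ & No\\ \hline
Theorem~\ref{thm:known} & known, bounded in-degree & $\exp(n^{1/3}\polylog(nk/\eps))$ & No\\ \hline
Theorem~\ref{thm:unknown} & unknown, bounded in-degree & $\exp(n^{1/2}\polylog(nk/\eps))$ & No\\ \hline
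\end{tabular}
\caption{Algorithms for mixtures of $k$ networks. In the last row the order of the variables is known. The first two rows recover parameters, and the next two output a mixture. We output a distribution that can be sampled and evaluated, but that need not be a mixture of $k$ networks.}
\label{tab:results}
\end{table}

\begin{theorem}[Algorithms, informal]
Fix a bound on the in-degree. Given samples from any distribution $P$, one can find a distribution whose squared Hellinger distance from $P$ is at most twice that of the best mixture of $k$ networks, plus $\eps$. The running times are those in the last three rows of Table~\ref{tab:results}.
\end{theorem}

The quasi-polynomial bound also holds for known graphs of bounded depth and in-degree, whose treewidth can be linear in $n$. Polynomial time is unlikely even for the empty graph. There the problem contains parities of $\log k$ variables, and statistical query algorithms have complexity $n^{\Omega(\log k)}$ for $k\le n$ \cite{CM}.

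\vspace{0.1cm}
\noindent{\bf An equivalence.}
For general graphs we identify the obstacle to a faster algorithm. Our reduction allows some variables to be \emph{covariates}, which have an arbitrary distribution shared by all components. In this form it can be reversed.

\begin{theorem}[Equivalence, informal]
For every $c\ge0$, mixtures of bounded in-degree networks with covariates on a known graph are agnostically learnable in time $\exp(n^{c}\polylog(nk/\eps))$ if and only if conjunctions on $N$ variables are agnostically learnable in time $\exp(N^{c}\polylog(N/\eps))$.
\end{theorem}

In particular, the case $c=0$ would give a quasi-polynomial algorithm for distribution-free learning of DNF formulas \cite{KSS}.

\vspace{0.1cm}
\noindent{\bf Our techniques:}
We analyze one network $\nu$ at a time and treat the rest of the data as arbitrary. Suppose a sequential predictor gives typical strings of $\nu$ at least an inverse polynomial fraction of their probability. Then its total squared error along such a string is only logarithmic. We use this to split $\nu$ into quasi-polynomially many pieces. Each piece is close to a known distribution times the square of a low-degree polynomial times an average of conjunctions. Boosting against conjunctions then yields a predictor that competes with $\nu$ almost exactly. This step turns a crude predictor into an accurate one and loses only an additive amount of mass, so we can repeat it as variables are added.

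For a known graph, we need the known distributions to be networks on that graph. A sample reveals only the table rows that it visits, so many samples must be combined without knowing which of them came from $\nu$. We delete samples until their predicted tables have logarithmic Littlestone dimension. Few samples of $\nu$ are lost, and the possible mistake lists of an online learner then index the networks we need.

Several ingredients come from earlier work. Alternating between crude and accurate estimates follows Gatmiry, Kelner and Lee \cite{GKL}. Approximating the square root of a density ratio and then fitting by likelihood follows Chen and Kalavasis \cite{CK}. Both papers concern Gaussian mixtures. Appendix~\ref{app:related} gives further credits.

\section{Preliminaries}

Let $P$ be the unknown distribution on $\{0,1\}^n$, where $n\ge2$. The first $n_0<n$ variables are covariates, and $n_0=0$ is allowed. A \emph{predictor} $Q$ is a sequence of functions $q_v=q_v(x_{<v})\in[0,1]$ for $v>n_0$. We write $q_v[1]=q_v$ and $q_v[0]=1-q_v$, and identify $Q$ with the distribution
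\[
Q(x)=P(x_{\le n_0})\prod_{v>n_0}q_v[x_v].
\]
The index $v$ always ranges over $v>n_0$, and we ignore covariate values of probability zero. All graphs have their edges directed from smaller to larger indices and have in-degree at most $\Delta$. A predictor is a \emph{network} on $G$ if $q_v$ depends only on the \emph{row} $e_v(x)=(v,x_{\pa(v)})$. We consider three settings.
\begin{itemize}
\item[(U)] Each component has its own unknown graph.
\item[(K)] All components are networks on a known graph $G$.
\item[(S)] As in (K), but $n_0=0$ and $G$ is shallow: every vertex has fewer than $a$ ancestors.
\end{itemize}
Let $H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. The total variation distance is at most $\sqrt2\,H(P,Q)$.

\begin{definition}\label{def:learn}
An algorithm \emph{agnostically learns} a class of mixtures if the following holds for every $P$, every $\eps\in(0,1/2)$ and every $P^*$ in the class. With probability at least $0.99$, it outputs a predictor $\hP$ such that
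\begin{align}
H^2(P,\hP)&\le 2H^2(P,P^*)+\eps,\label{eq:hell}\\
\KL(P\|\hP)&\le \KL(P\|P^*)+\eps\qquad\text{if }\chi^2(P\|P^*)\le1/\eps.\label{eq:kl}
\end{align}
\end{definition}

Time counts samples and arithmetic operations, including square roots and uniform random draws. It also bounds the cost of evaluating the output. For a large absolute constant $C_0$, we put
\[
\Lambda=(\Delta+1)\ln n+\ln(k/\eps),\qquad \eta=(\eps/nk)^{C_0}.
\]
For $p,q\in[0,1]$, let $d(p,q)$ be the Euclidean distance between $(\sqrt p,\sqrt{1-p})$ and $(\sqrt q,\sqrt{1-q})$. Then $d(p,q)^2\le2|p-q|$, and $d(p,\theta)\le d(p,q)$ whenever $\theta$ lies between $p$ and $q$.

\topic{Boolean learning}
An agnostic learner for a Boolean class with accuracy $\xi$ receives labeled examples from an arbitrary distribution. With probability at least $2/3$, it returns a hypothesis whose error is within $\xi$ of the best in the class. We use four known results.

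\begin{fact}\label{fact}
\begin{enumerate}
\item[(i)] {\rm\cite{DKR,CPS}} Conjunctions on $N$ variables are agnostically learnable in time $\exp(N^{1/3}\polylog(N/\xi))$.
\item[(ii)] {\rm\cite{KKMS,NS}} Products of $n$ Boolean functions, each linear in $N\ge2$ given Boolean features, are agnostically learnable in time $N^{O(\sqrt n\log(2/\xi))}$.
\item[(iii)] {\rm\cite{LMN,Man}} Under the uniform distribution, a CNF of width $w$ is within $L_2$ distance $\delta$ of its Fourier truncation at degree $O(w\log(2/\delta))$.
\item[(iv)] {\rm\cite{Fel}} Use labels and concepts with values $\pm1$. Suppose an algorithm finds a $[-1,1]$-valued function with correlation at least $\xi^2/8$ whenever some concept has correlation at least $\xi$. Then $\poly(1/\xi)$ calls to it give an agnostic learner with accuracy $O(\xi)$.
\end{enumerate}
\end{fact}

\section{An Algorithm for Refining a Predictor}\label{sec:refine}

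Our main subroutine is Algorithm~\ref{alg:refine}. It takes a predictor $\hP$, whose conditional probabilities we call $c_v$, and uses fresh samples to build a better one.

\begin{algorithm}[t]
\caption{Refining a predictor}\label{alg:refine}
\begin{algorithmic}[1]
\REQUIRE a predictor $\hP$, samples from $P$, an agnostic learner for the class $\calC$
\ENSURE a predictor $\hP'$
\STATE From $\hP$, build the records $\Sigma$ and the references $Q^\sigma$ for $\sigma\in\Sigma$
\STATE $\bQ\leftarrow|\Sigma|^{-1}\sum_{\sigma}Q^\sigma$
\STATE Find a positive function $F$ by boosting the likelihood of $\bQ F$ against $\calC$ (Appendix~\ref{app:fit})
\STATE $\hP'\leftarrow$ the conditional probabilities of $\bQ F$, estimated with fixed random seeds
\end{algorithmic}
\end{algorithm}

Let $J$ be the power of two in $[n,2n)$, and call the intervals $[(j-1)/J,j/J]$ for $1\le j\le J$ \emph{cells}. Let $L=\lceil385\log_2(1/\eta)\rceil$ and $m=32L$. A \emph{record} $\sigma$ is a list of at most $m$ items attached to strictly increasing vertices, and $\sigma_{<v}$ is its part before $v$. We build a prefix-closed set $\Sigma$ of records and a rule that selects a cell $I_v(\sigma_{<v},x_{<v})$. The \emph{reference} $Q^\sigma$ is the predictor that uses the midpoint of this cell at each $v$. In both constructions below, the number $M$ of possible records is $e^{O(\Lambda^2)}$.

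\topic{References in setting (U)}
An item is just a vertex, and $\Sigma$ consists of all records of length at most $L$. The rule selects the first cell containing $c_v$. Thus every $Q^\sigma$ is the same rounded copy of $\hP$.

\topic{References in settings (K) and (S)}
An item is a \emph{claim} $(e,\theta,+)$ or $(e,\theta,-)$, where $e$ is a row and $\theta\in\{1/J,\dots,(J-1)/J\}$. It says that the bias in row $e$ is strictly above, or strictly below, $\theta$.

Draw a set $Z$ of $\lceil(M+\ln(2/\eta))/\eta^2\rceil$ samples $(x,\tau)$. Here $x\sim P$ and $\tau_v=\sqrt{U_v}/8$, with the $U_v$ independent and uniform on $[0,1]$. A sample \emph{endorses} a claim at $v$ if $e=e_v(x)$, the prediction $c_v$ lies on the claimed side of $\theta$, and $d(c_v,\theta)>\tau_v$. It \emph{supports} a record if it endorses all but at most $L$ of its claims. Let $\Sigma$ consist of the empty record and the records supported by some sample in $Z$.

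Consider complete binary trees of records in $\Sigma$, in which the two children of a node extend it by two opposite claims $(e,\theta,\pm)$. The \emph{rank} of $\sigma\in\Sigma$ is the largest depth of such a tree rooted at $\sigma$. Lists outside $\Sigma$ have rank $-1$. Dynamic programming computes all ranks in time $\poly(M)$. While the empty record has rank $m$, take a tree of depth $m$ and choose one supporting sample for each leaf. Delete these samples from $Z$ and recompute $\Sigma$.

When this loop ends, the empty record has rank less than $m$. By the definition of rank, at least one of two opposite claims lowers the rank of a record in $\Sigma$ to which it is appended. Let $j$ be the least index such that appending $(e_v(x),j/J,+)$ lowers the rank of $\sigma_{<v}$, or let $j=J$ if there is none. The rule selects the cell $[(j-1)/J,j/J]$. It depends on $x$ only through $e_v(x)$, so $Q^\sigma$ is a network on $G$.

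\topic{The class $\calC$}
For a given graph, the \emph{entry} of $x$ at $v$ is $(e_v(x),x_v)$. In setting (U), it also includes the selected cell $I_v$. A \emph{feature} is the indicator that the entry at some vertex has a given value. Over all allowed graphs there are $N=e^{O(\Lambda)}$ features, and $N\le2^{\Delta+1}n$ when the graph is known. A \emph{test} is a product $\prod_vC_v$, where $C_v$ is a Boolean function of the entry at $v$. Every test is a conjunction of negated features. Every feature is a test, and the tests of one graph are closed under products.

In (U) and (K), $\calC$ is the class of tests of all allowed graphs. In (S), it is the class of products of at most $O(a\Lambda^4)$ features, which we learn by enumeration. Let $B=e^{O(\Lambda^3)}$ in (U) and (K), and $B=e^{O(a\Lambda^5)}$ in (S), with constants fixed in Lemma~\ref{lem:approx}. Let $T$ be the time needed to learn $\calC$ with accuracy $\eta^2/(1600MB)$.

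\begin{theorem}\label{thm:refine}
A run of Algorithm~\ref{alg:refine} determines a predictor $\hP'$ and a function $\omega>0$ of the covariates with $\E_P\omega=1$. Fix, before the run, a network $\nu$ on an allowed graph and a measure $\mu\le\min(P,\nu)$. Let $\beta=\mu\{\hP<\eta^4\nu\}$. With probability at least $1-2\eta$, the following hold.
\begin{enumerate}
\item[(a)] Some function $0\le u\le\nu$ has $\sum_x\mu\,(1-u/\nu)\le\beta+10\eta$ and $\E_P[u/(\omega\hP')]\le1+\eta$.
\item[(b)] $\mu\{\hP'<\eta^2\nu\}\le\beta+13\eta$.
\item[(c)] $\omega\hP'(x)\ge(\eta/20)(4n)^{-n}P(x_{\le n_0})$ for all $x$.
\end{enumerate}
The run uses $T^2\poly(B)$ operations and calls to $\hP$. Evaluating $\hP'$ takes $T\poly(B)$ operations. In setting (U) only, it also takes $\poly(B)$ calls to $\hP$.
\end{theorem}

Without covariates, $\omega=1$. Part (b) lets us iterate, and part (a) gives the final guarantee.

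\subsection{Proof Sketch}

The full proof is in Appendix~\ref{app:refine}. Imagine a teacher who knows the biases $p_v$ of $\nu$ and reads a string $x$. When the selected cell is at distance $s_v$ from $p_v$, the teacher appends a correction to the record with probability $\min(1,16s_v^2)$. For most $x\sim\mu$, the record stays in $\Sigma$. The probability of a given record $\sigma$ is a product $W^2=\prod_v\rho_v$ of local factors. The corresponding piece $\nu W^2$ of $\nu$ satisfies
\[
\sqrt{\nu W^2/Q^\sigma}=W\prod_v(1+y_v),\qquad y_v=\sqrt{p_v[x_v]/q_v[x_v]}-1,
\]
where $q_v$ are the biases of $Q^\sigma$. The factor $W$ is small on strings where the $y_v$ have large total variance. We can therefore truncate the product at degree $O(\Lambda^2)$. Only $W$ keeps a high degree, and it is an average of tests. The boosting step competes with every nonnegative combination of this kind.

\section{Algorithms for Mixtures}\label{sec:mix}

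Both algorithms call Algorithm~\ref{alg:refine} on marginals of $P$, with the values of $J$, $\eta$ and $\Lambda$ from the full problem. They are analyzed in Appendix~\ref{app:mix}.

\subsection{An Algorithm for a Known Graph}

Start with the empty predictor on the covariates. For $t=n_0+1,\dots,n$, extend the current predictor to $x_t$ by a fair coin and refine it on the first $t$ variables.

\begin{theorem}\label{thm:known}
This algorithm agnostically learns mixtures of $k$ networks on $G$ in time $\poly(T,B)$. The time is $\exp((2^\Delta n)^{1/3}\Lambda^{O(1)})$ in setting (K) and $\exp(O(a\Lambda^5))$ in setting (S).
\end{theorem}

\subsection{An Algorithm for Unknown Graphs}

In setting (U) a refined predictor calls the previous one many times, so we keep the recursion shallow. To predict a block $x_{s+1},\dots,x_t$, treat $x_{\le s}$ as covariates. If the block has one variable, start from a fair coin. Otherwise, recursively build predictors for its two halves and concatenate them. In either case, refine the result. The output is the predictor for the block $x_{n_0+1},\dots,x_n$.

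\begin{theorem}\label{thm:unknown}
This algorithm agnostically learns mixtures of $k$ networks with unknown and possibly different graphs in time $\poly(T)e^{O(\Lambda^4)}$. In particular, time $\exp(\sqrt n\,\Lambda^{O(1)})$ suffices.
\end{theorem}

\section{Applications}\label{sec:apps}

The proofs for this section are in Appendix~\ref{app:apps}.

\subsection{Applications to Graphical Models of Small Treewidth}

A graphical model on an undirected graph is a distribution proportional to a product of nonnegative functions on its cliques. Hard constraints and arbitrarily strong interactions are allowed. Tree models and Markov chains have treewidth one.

\begin{theorem}\label{thm:tw}
Mixtures of $k$ graphical models over an alphabet of size $q$, on a known graph with $n$ vertices and treewidth $w$, are agnostically learnable in time $\exp(\poly(w,\log(nqk/\eps)))$.
\end{theorem}

\subsection{Applications to the Complexity of Learning Mixtures}

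\begin{theorem}\label{thm:equiv}
Fix $\Delta\ge2$ and $c\ge0$. The following are equivalent.
\begin{enumerate}
\item[(i)] Conjunctions on $N$ variables are agnostically learnable with accuracy $\xi$ in time $\exp(N^c\polylog(N/\xi))$.
\item[(ii)] Mixtures in setting (K), with covariates, are agnostically learnable in time $\exp(n^c\polylog(nk/\eps))$.
\end{enumerate}
For $c=0$, both are also equivalent to statement (ii) for setting (U).
\end{theorem}

\section{Concluding Remarks}

Mixtures of Bayesian networks can be learned without separation and without exponential dependence on $k$. We do not obtain quasi-polynomial time on all graphs. With covariates, Theorem~\ref{thm:equiv} shows that this is exactly the corresponding question for conjunctions. We have not optimized the powers of the logarithms. Our algorithms also need the order of the variables, so a quasi-polynomial algorithm for mixtures of arbitrary unknown trees \cite{MJ} remains open.

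\appendix

\section{Missing Details from Section~\ref{sec:refine}}\label{app:refine}

Fix $\hP$, $\nu$ and $\mu$ as in Theorem~\ref{thm:refine}, and let $p_v$ be the conditional probabilities of $\nu$. In every setting, $\tau$ is distributed as in Section~\ref{sec:refine} and is independent of $x$. The \emph{$\mu$-mass} of an event on pairs $(x,\tau)$ is $\sum_x\mu(x)\Pr_\tau[\text{event}]$.

\subsection{A Crude Predictor Makes Few Errors}

Call $v$ \emph{noisy} if $d(c_v,p_v)>\tau_v$. Call $(x,\tau)$ \emph{clean} if it has at most $L$ noisy vertices.

\begin{lemma}\label{lem:clean}
The pairs that are not clean have $\mu$-mass at most $\beta+2\eta$.
\end{lemma}

\begin{proof}
Let $S(x)=\sum_vd(c_v,p_v)^2$. Under $\nu$,
\[
\E\Big[\sqrt{c_v[x_v]/p_v[x_v]}\;\Big|\;x_{<v}\Big]=1-d(c_v,p_v)^2/2\le e^{-d(c_v,p_v)^2/2}.
\]
Hence $\E_\nu[(\hP/\nu)^{1/2}e^{S/2}]\le1$. By Markov's inequality, the strings with $\hP\ge\eta^4\nu$ and $S>6\ln(1/\eta)$ have $\nu$-mass at most $\eta$, and so $\mu$-mass at most $\eta$.

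Now fix $x$ with $S\le6\ln(1/\eta)$. The vertices are noisy independently, with probabilities at most $64d(c_v,p_v)^2$. Their number $X$ satisfies $\E2^X\le e^{64S}\le\eta^{-384}$. Therefore $\Pr[X>L]\le\eta$.
\end{proof}

\subsection{The Record Stays in $\Sigma$}

We define a \emph{run} on $(x,\tau)$, which is used only in the analysis. Start with the empty record $\sigma$. At vertex $v$, let $s_v$ be the $d$-distance from $p_v$ to the cell $I_v(\sigma,x_{<v})$. If $s_v>2\tau_v$, append an item. In (U) the item is $v$. In (K) and (S) it is the true claim $(e_v(x),\theta,\pm)$, where $\theta$ is the endpoint of the cell nearest to $p_v$. The run stops and \emph{fails} if the list leaves $\Sigma$.

\begin{lemma}\label{lem:run}
With probability at least $1-\eta$ over the construction of $\Sigma$, the failing runs have $\mu$-mass at most $\beta+4\eta$.
\end{lemma}

\begin{proof}
In (U), the cell contains $c_v$, so items are appended only at noisy vertices. Clean pairs never fail, and Lemma~\ref{lem:clean} applies.

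Consider (K) and (S). At a vertex that is not noisy, the two properties below follow from the triangle inequality and the monotonicity of $d$.
\begin{enumerate}
\item Every endorsed claim is true for $\nu$.
\item Every true claim about $e_v(x)$ with $d(p_v,\theta)>2\tau_v$ is endorsed.
\end{enumerate}

We first show that few clean samples are deleted. Let $b=\sum_{i\le2L}\binom mi\le(16e)^{2L}\le2^{11L}$, and consider one tree of depth $m$. A sample endorses at most one of two opposite claims, so it supports at most $b$ leaves. Hence at least $2^m/b$ distinct samples are deleted in this round. By property 1, a leaf supported by a clean sample contains at most $2L$ false claims. At most one of two opposite claims is true, so there are at most $b$ such leaves. The clean samples thus form at most a fraction $b^2/2^m\le\eta$ of the deletions in each round. In total, at most $\eta$ times the original number of samples are clean and deleted.

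Call a pair \emph{missed} if it is clean and supports a record outside the final set $\Sigma$. No remaining sample is missed. There are at most $2^M$ possible sets $\Sigma$. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$, a fresh pair with $x\sim P$ is missed with probability at most $2\eta$. Since $\mu\le P$, the missed pairs have $\mu$-mass at most $2\eta$.

It remains to show that a clean pair that is not missed cannot fail. Every appended claim lowers the rank. For the right endpoint of the cell, this is the definition of $j$. For the left endpoint, the claim with sign $+$ does not lower the rank, so the claim with sign $-$ does. A record of length $i$ that the run reaches in $\Sigma$ therefore has rank between $0$ and $m-1-i$. So $i<m$, and the next list has length at most $m$. By property 2, the pair supports that list, so it lies in $\Sigma$. Lemma~\ref{lem:clean} completes the proof.
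\end{proof}

\subsection{Approximating the Pieces}

A function has \emph{weight} at most $b$ if it is a linear combination of members of $\calC$ whose coefficients have absolute sum at most $b$.

\begin{lemma}\label{lem:shallow}
In setting (S), every test is within $L_2(Q^\sigma)$ distance $\delta$ of a polynomial in the features with degree $D=O(a\Lambda\log(2/\delta))$ and absolute coefficient sum $e^{O(D\Lambda)}$.
\end{lemma}

\begin{proof}
The biases $q_v$ of $Q^\sigma$ are multiples of $1/(2J)$. Generate $x$ from independent uniform seeds $R_v\in\{0,\dots,2J-1\}$, setting $x_v=1$ if $R_v<2Jq_v$. Each seed consists of $\log_2(2J)$ uniform bits. The entry at $v$ depends only on the seeds of $v$ and its ancestors. A test is therefore a CNF of width $a\log_2(2J)$ in the seed bits. Truncate its Fourier expansion by Fact~\ref{fact}(iii), and take the conditional expectation given $x$. This does not increase the error, since the test is a function of $x$.

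Given $x$, the seeds are independent, and $R_v$ is uniform on an interval determined by the entry at $v$. Each character of degree at most $D$ thus becomes a product of at most $D$ functions of single entries, each bounded by $1$. Such a product has degree at most $D$ in the features and coefficient sum at most $N^D$. There are $e^{O(D\Lambda)}$ characters, and their coefficients are bounded by $1$.
\end{proof}

Let $\nu'(x)=\nu(x)\Pr_\tau[\text{the run on }(x,\tau)\text{ does not fail}]$.

\begin{lemma}\label{lem:approx}
There are functions $f_\sigma\ge0$ of total weight at most $B$ such that $u_0=\sum_{\sigma\in\Sigma}Q^\sigma f_\sigma$ satisfies $\sum_xu_0\le1$ and $\|u_0-\nu'\|_1\le6\eta$.
\end{lemma}

\begin{proof}
Fix $\sigma\in\Sigma$. Let $q_v$ be the biases of $Q^\sigma$, and let $\|\cdot\|$ be the norm of $L_2(Q^\sigma)$. Let $\rho_v$ be the probability over $\tau_v$ that step $v$, started from $\sigma_{<v}$, does what $\sigma$ prescribes. Put $W=\prod_v\sqrt{\rho_v}$. The run on $x$ ends with $\sigma$ with probability $W^2$. Hence the pieces $\nu_\sigma=\nu W^2$ sum to $\nu'$.

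Each $\rho_v$ is a function of the entry at $v$ that does not involve $x_v$. If $\sigma$ has no item at $v$, then $\rho_v=\max(0,1-16s_v^2)\le e^{-16s_v^2}$. Comparing each factor with an independent uniform threshold shows that $W$ and $W^2$ are averages of tests of the graph of $\nu$.

Let $y_v=\sqrt{p_v[x_v]/q_v[x_v]}-1$ and $d_v=d(p_v,q_v)$. Under $Q^\sigma$ and given $x_{<v}$, the mean of $y_v$ is $-d_v^2/2$ and its second moment is $d_v^2$. For complex $z$ with $|z|=2$, this gives
\[
\E\big[|1+zy_v|^2\mid x_{<v}\big]\le1+6d_v^2\le13 .
\]
Since $q_v$ is the midpoint of the cell, $d_v^2\le2s_v^2+2/n$. So $\rho_v(1+6d_v^2)\le e^{12/n}$ at every vertex without an item. Write $Y(z)=\prod_v(1+zy_v)=\sum_jz^jY_j$. Taking conditional expectations from the last vertex to the first, we obtain
\[
\|WY(z)\|^2\le A:=e^{12}13^m\qquad\text{for }|z|=2.
\]
Averaging over this circle gives $\sum_j4^j\|WY_j\|^2\le A$. Since $WY(1)=\sqrt{\nu_\sigma/Q^\sigma}$, the truncation $Y_{\le r}=\sum_{j\le r}Y_j$ satisfies
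\[
\big\|\sqrt{\nu_\sigma/Q^\sigma}-WY_{\le r}\big\|\le2^{-r}\sqrt A\le\frac{\eta}{2\sqrt M}
\]
for some $r=O(\Lambda^2)$. Each $y_v$ is a function of the entry at $v$, and $|y_v|\le\sqrt{2J}$. So $Y_{\le r}$ is a polynomial of degree at most $r$ in the features. Its coefficient sum, and hence its absolute value, is at most $B_0=(1+N\sqrt{2J})^r=e^{O(\Lambda^3)}$.

In (U) and (K), put $g_\sigma=WY_{\le r}$. Then $g_\sigma^2$ has weight at most $B_0^2$. In (S), apply Lemma~\ref{lem:shallow} with $\delta=\eta/(2\sqrt MB_0)$ to each test in the average $W$. Call the averaged polynomial $\widetilde W$, and put $g_\sigma=\widetilde WY_{\le r}$. Then $g_\sigma^2$ has degree $O(a\Lambda^4)$ and weight $e^{O(a\Lambda^5)}$. We choose $B$ to exceed the total weight of the $g_\sigma^2$, and also $M$, $N$ and $1/\eta$.

In every setting, the vectors $(\sqrt{\nu_\sigma(x)})_{\sigma,x}$ and $(\sqrt{Q^\sigma(x)}\,g_\sigma(x))_{\sigma,x}$ are within Euclidean distance $\eta$. The first has norm at most $1$. By Cauchy--Schwarz, $\|\sum_\sigma Q^\sigma g_\sigma^2-\nu'\|_1\le\eta(2+\eta)\le3\eta$. Take $f_\sigma=g_\sigma^2/(1+3\eta)$.
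\end{proof}

\subsection{The Boosting Step}\label{app:fit}

\begin{lemma}\label{lem:fit}
Lines 3 and 4 of Algorithm~\ref{alg:refine} can be implemented within the costs stated in Theorem~\ref{thm:refine}, so that the following holds with probability at least $1-\eta$. Part (c) of the theorem is true, and $\E_P[u_0/(\omega\hP')]\le1+\eta$ for every $u_0=\sum_\sigma Q^\sigma f_\sigma\ge0$ with $\sum_xu_0\le1$ and total weight at most $B$.
\end{lemma}

\begin{proof}
Let $\gamma=\eta/10$, $\xi=\gamma/(MB)$, $P'=P+\gamma\bQ$ and $\pi_\sigma=Q^\sigma/(|\Sigma|\bQ)\in[0,1]$. We can evaluate $\pi_\sigma$, because the covariate factor cancels. We can sample $\bQ$ by taking the covariates from a sample of $P$. We maintain a function $F\ge\gamma$, initially $F=1$, and increase the potential
\[
\Phi(F)=\sum_x\big(P'\ln F-\bQ F\big).
\]
Its derivative in direction $g$ is $\partial(g)=\sum_x(P'/F-\bQ)g$. Since $P'\ge\gamma\bQ$, replacing a positive function $F$ by $\max(F,\gamma)$ never decreases $\Phi$.

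\emph{Finding a direction.} For each $\sigma$, generate examples $(x,\ell)$ with $\ell=\pm1$ as follows. With probability $1/2$, draw $x\sim P$ and give $\ell$ mean $\gamma\pi_\sigma/F$. Otherwise, draw $x\sim\bQ$ and give $\ell$ mean $\gamma\pi_\sigma(\gamma/F-1)$. Then $\E[\ell h(x)]=\frac\gamma2\partial(\pi_\sigma h)$ for every $h$.

Suppose $\partial(\pi_\sigma C)>\xi$ for some $C\in\calC$. Then $\partial(\pi_\sigma(2C'-1))>\xi$ for $C'=C$ or for $C'=1\in\calC$. The learner has accuracy $\gamma\xi/16$, so it returns a $\pm1$-valued $h$ with $\partial(\pi_\sigma h)\ge3\xi/4$. If instead $\partial(\pi_\sigma C)<-\xi$, negate the labels and the hypothesis. We repeat the learner for each $\sigma$ and each sign, and estimate the derivatives of its outputs to within $\xi/8$. With high probability, either we find $g$ with $|g|\le1$ and $\partial(g)\ge\xi/2$, or
\begin{equation}\label{eq:stop}
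|\partial(\pi_\sigma C)|\le\xi\qquad\text{for all }\sigma\in\Sigma\text{ and }C\in\calC.
\end{equation}

\emph{Updates.} If we find $g$, set $F\leftarrow\max(F+\lambda g,\gamma)$ with $\lambda=\xi\gamma^2/8$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, the potential rises by at least $\lambda\xi/2-2\lambda^2/\gamma^2=\lambda\xi/4$. Otherwise, estimate $\E_{\bQ}F$ to within $\gamma/2$. If the estimate is at most $1+5\gamma/2$, stop. If not, then $\E_{\bQ}F\ge1+2\gamma$, and we set $F\leftarrow\max((1-\gamma/4)F,\gamma)$. This raises the potential by at least
\[
(1+\gamma)\ln(1-\gamma/4)+(1+2\gamma)\gamma/4\ge\gamma^2/8.
\]
Initially $\Phi=-1$. After $t$ updates, $F\le1+t$ and $\Phi\le2\ln(1+t)$. So we stop after $\poly(B)$ updates, with \eqref{eq:stop} and $\E_{\bQ}F\le1+3\gamma$. For $u_0$ as in the statement, $u_0/\bQ=|\Sigma|\sum_\sigma\pi_\sigma f_\sigma$. Since $u_0\ge0$,
\begin{equation}\label{eq:compete}
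\E_P\frac{u_0}{\bQ F}\le\sum_xP'\frac{u_0}{\bQ F}=\sum_xu_0+\partial(u_0/\bQ)\le1+MB\xi=1+\gamma.
\end{equation}

\emph{The predictor.} The mass of a prefix under $\bQ F$ is the average over $\sigma$ of $Q^\sigma(x_{\le v})\E_{Q^\sigma}[F\mid x_{\le v}]$. Estimate each expectation by completing the prefix with $\poly(B)$ random seeds, which are drawn once and stored. We have $\gamma\le F\le\poly(B)$. By Hoeffding's inequality and a union bound over $2^{n+1}M$ cases, all estimates have relative error at most $\gamma/(2n)$ with high probability.

Let $\hP'$ choose each bit in proportion to the two estimated masses, and put $\omega=\E_{\bQ}[F\mid x_{\le n_0}]/\E_{\bQ}F$. Each conditional probability is at least $1-\gamma/n$ times its exact value, so
\[
\omega\hP'\ge(1-\gamma)\,\bQ F/(1+3\gamma).
\]
With \eqref{eq:compete}, this gives the bound $1+\eta$. Part (c) follows because $F\ge\gamma$ and every reference gives each bit value probability at least $1/(4n)$.

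Finally, $F$ is built from $\poly(B)$ hypotheses and the references. These call $\hP$ only in setting (U). Each of the $\poly(B)$ runs of the learner evaluates $F$ at most $T$ times. This gives the stated costs, including enough repetitions to make the total failure probability at most $\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:refine}}

Take $u_0$ from Lemma~\ref{lem:approx}, and let $u=\min(u_0,\nu)$. Since $\mu\le\nu$, Lemma~\ref{lem:run} gives
\[
\sum_x\mu\,(1-u/\nu)\le\sum_x\mu\,(1-\nu'/\nu)+\|u_0-\nu'\|_1\le\beta+10\eta.
\]
Lemma~\ref{lem:fit} gives the rest of (a), part (c) and the costs. For (b), on the support of $\mu$ we have
\[
\mathbf 1[\hP'<\eta^2\nu]\le\mathbf 1[\omega>1/\eta]+\Big(1-\frac u\nu\Big)+\frac{\eta u}{\omega\hP'}.
\]
Indeed, if $\hP'<\eta^2\nu$ and $\omega\le1/\eta$, then the last term is at least $u/\nu$. Sum against $\mu\le P$. The three terms contribute at most $\eta$, $\beta+10\eta$ and $2\eta$. \qed

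\section{Missing Details from Section~\ref{sec:mix}}\label{app:mix}

A superscript $(t)$ denotes the marginal on the first $t$ variables. In this appendix, $\hP$ and $\omega$ come from the last refinement.

\begin{lemma}\label{lem:one}
Fix a network $\nu$ on an allowed graph, and let $\mu=\min(P,\nu)$. For either algorithm, with probability at least $1-4n\eta$, there is $0\le u\le\nu$ with
\[
\sum_x\mu\,(1-u/\nu)\le\kappa:=27n\sqrt\eta\qquad\text{and}\qquad\E_P[u/(\omega\hP)]\le1+\eta.
\]
\end{lemma}

\begin{proof}
For a known graph, apply Theorem~\ref{thm:refine} at stage $t$ to $\mu^{(t)}\le\min(P^{(t)},\nu^{(t)})$. Adding a fair coin multiplies the ratio of the predictor to $\nu$ by at least $1/2$, and $\eta^2/2\ge\eta^4$. By part (b), $\beta$ grows by at most $13\eta$ per stage. Part (a) at the last stage gives the claim.

For unknown graphs, the network for the block $x_{s+1},\dots,x_t$ is $P^{(s)}\cdot\nu(x_{s+1},\dots,x_t\mid x_{\le s})$. We need one measure whose marginals lie below all of these. Discard the strings with $P^{(s)}<\sqrt\eta\,\nu^{(s)}$ for some $s$. They have $P$-mass at most $n\sqrt\eta$. Let $\mu'$ be $\sqrt\eta\,\mu$ restricted to the remaining strings. Its marginal on $x_{\le t}$ is at most $P^{(t)}$ and at most $\sqrt\eta\,\nu^{(t)}$. It vanishes unless $\sqrt\eta\,\nu^{(s)}\le P^{(s)}$. So it lies below the network for the block, and Theorem~\ref{thm:refine} applies.

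Ratios to $\nu$ multiply under concatenation. If both halves have ratio at least $\eta^2$, the block has ratio at least $\eta^4$. The exceptional masses therefore add over the fewer than $2n$ blocks. Part (a) at the top block gives $\sum_x\mu'(1-u/\nu)\le26n\eta$. Divide by $\sqrt\eta$ and add the discarded mass.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:known} and~\ref{thm:unknown}]
Let $P^*=\sum_iw_iP_i$. With probability at least $1-4nk\eta\ge0.99$, Lemma~\ref{lem:one} gives a function $u_i$ for each $P_i$, and Theorem~\ref{thm:refine}(c) holds for the last refinement. Put $u=\sum_iw_iu_i\le P^*$ and $R=\omega\hP$. Then $\E_P[u/R]\le1+\eta$. We have
\[
P\cdot(P_i-u_i)=\max(P,P_i)\cdot\min(P,P_i)(1-u_i/P_i).
\]
By Cauchy--Schwarz,
\[
\zeta:=\sum_x\sqrt{P\cdot(P^*-u)}\le\sum_i\sqrt{w_i}\sqrt{2\kappa}\le\sqrt{2k\kappa}.
\]

\emph{Hellinger distance.} Write $\sqrt{Pu}=(Pu/R)^{1/4}(P\hP)^{1/4}(\omega u)^{1/4}$, and note that $\sum_x\omega u\le\sum_x\omega P^*=1$. H\"older's inequality with exponents $4,2,4$ gives
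\[
1-H^2(P,P^*)-\zeta\le\sum_x\sqrt{Pu}\le(1+\eta)^{1/4}\big(1-H^2(P,\hP)\big)^{1/2}.
\]
Hence $H^2(P,\hP)\le2H^2(P,P^*)+2\zeta+\eta$. This proves \eqref{eq:hell} when $C_0$ is large.

\emph{Relative entropy.} Assume $\chi^2(P\|P^*)\le1/\eps$, and let $\phi=1-u/P^*\in[0,1]$. By Theorem~\ref{thm:refine}(c), $\ln(P^*/R)\le n':=n\ln(4n)+\ln(20/\eta)$. Therefore
\[
\ln\frac{P^*}R\le(1-\phi)\Big(\frac{P^*}R-1\Big)+\phi n'=\frac uR-1+(1+n')\phi.
\]
H\"older's inequality gives
\[
\E_P\phi\le\sum_x(PP^*\phi)^{1/3}(P^2/P^*)^{1/3}\le\zeta^{2/3}(1+1/\eps)^{1/3}.
\]
Also $\E_P\ln\omega\le0$. So $\E_P\ln(P^*/\hP)\le\eta+(1+n')\zeta^{2/3}(1+1/\eps)^{1/3}$. This is at most $\eps$ when $C_0$ is large, which proves \eqref{eq:kl}.

\emph{Running time.} For a known graph there are at most $n$ refinements, and no output calls an earlier predictor. The total time is $\poly(T,B)$. In (K), Fact~\ref{fact}(i) applies with $N\le2^{\Delta+1}n$ and accuracy $e^{-O(\Lambda^3)}$. In (S), enumeration gives $T=e^{O(a\Lambda^5)}$.

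For unknown graphs, the evaluation cost $E_j$ at height $j$ of the recursion satisfies $E_j\le\poly(B)(T+E_{j-1})$. The height is $O(\log n)$, so $E_j\le Te^{O(\Lambda^4)}$ and the total time is $\poly(T)e^{O(\Lambda^4)}$. Each factor of a test is a sum of features, so Fact~\ref{fact}(ii) gives $T=\exp(O(\sqrt n\,\Lambda^4))$.
\end{proof}

\section{Missing Details from Section~\ref{sec:apps}}\label{app:apps}

\begin{proof}[Proof of Theorem~\ref{thm:tw}]
A graph of treewidth at most $w$ has a set of at most $w+1$ vertices whose removal leaves components of at most half its size. Enumeration finds such a set in time $n^{O(w+1)}$. Arrange it as a path, and hang the recursively built trees of the components below it. This gives a rooted tree of height at most $(w+1)(1+\log_2n)$, in which every clique lies on a path from the root. Replace each vertex by a path of $\lceil\log_2q\rceil$ bits that encode its value, and number ancestors before descendants.

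Now sum out the bits of a graphical model in reverse order. When a bit is removed, every factor that contains it involves only that bit and its ancestors. So the model is a network on the graph in which the parents of a bit are all of its ancestors in the tree. Apply Theorem~\ref{thm:known} in setting (S), with $\Delta<a=O((w+1)\log q\log n)$.

Finally, whenever one value of the next bit would force an invalid code, give the other value probability $1$. This cannot decrease $\hP$ on valid strings, so \eqref{eq:hell} and \eqref{eq:kl} still hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Assume (i). In setting (K) there are $O(n)$ features and the required accuracy is $e^{-O(\Lambda^3)}$. So Theorem~\ref{thm:known} gives (ii). If $c=0$, Theorem~\ref{thm:unknown} gives the same statement for setting (U), which contains setting (K).

Assume (ii). We are given examples $(x,\ell)\in\{0,1\}^N\times\{\pm1\}$. Suppose some conjunction $C$ has $\E[\ell(2C(x)-1)]\ge\xi$. Treat $x$ as covariates, and add bits $y_1,\dots,y_N$ and a variable $z\in\{\pm1\}$. The parents of $y_t$ are $x_t$ and $y_{t-1}$, where $y_0=1$. The parent of $z$ is $y_N$. Define $P$ by drawing $y$ uniformly from the $N+1$ strings $1^j0^{N-j}$. Set $z=\ell$ if $y_N=1$, and let $z$ be a fair coin otherwise. Let $P_\circ$ be the same distribution with $z$ always a fair coin.

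Call position $t$ \emph{violated} if $x_t$ falsifies a literal of $C$. We define networks indexed by $j=0,\dots,N$. In network $j$, the bit $y_t$ is $0$ if
\[
y_{t-1}=0,\qquad\text{or }t=j\text{ and }t\text{ is not violated},\qquad\text{or }t>j\text{ and }t\text{ is violated},
\]
and it is $1$ otherwise. Say that a network is alive at time $t$ if it has $y_t=1$. By induction on $t$, the living networks are $t+1,\dots,N$ and one more. That one is the last violated position up to $t$, or $0$ if there is none. So exactly one network dies at each step, whatever $x$ is, and network $0$ is the final survivor if and only if $C(x)=1$.

If $y_N=0$, let $z$ be a fair coin. If $y_N=1$, give $z$ mean $\xi/2$ in network $0$ and mean $-\xi/2$ in the others. Let $P^*$ be the uniform mixture of these networks. It agrees with $P_\circ$, except that $z$ has mean $\frac\xi2(2C(x)-1)$ when $y_N=1$. Thus $P\le2P^*$, so $\chi^2(P\|P^*)\le1$. Moreover,
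\[
\E_P\ln\frac{P^*}{P_\circ}=\frac{\E\ln\big(1+\frac\xi2\ell(2C(x)-1)\big)}{N+1}\ge\frac{\xi^2}{4(N+1)}.
\]

Run the mixture learner with $n=2N+1$, $k=N+1$ and $\eps=\xi^2/(8(N+1))$. By \eqref{eq:kl}, $\E_P\ln(\hP/P_\circ)\ge\xi^2/(8(N+1))$. The distributions $P$ and $P_\circ$ agree on $y$ given $x$, and on $z$ given $(x,y)$ when $y_N=0$. By Gibbs' inequality, these conditional terms contribute at most zero. Let $h(x)$ be the mean of $z$ under $\hP$ given $x$ and $y=1^N$. Then
\[
\E[\ell h(x)]\ge\E\ln(1+\ell h(x))\ge\xi^2/8.
\]
Fact~\ref{fact}(iv) now gives (i).
\end{proof}

\begin{remark}
The construction also says something when the data come exactly from a mixture. Let $f$ be a DNF with $s$ pairwise disjoint terms. Average the mixtures $P^*$ of its terms, with $\xi=1$. Then $z$ has mean $f(x)/s-1/2$ when $y_N=1$, so labeled examples of $f$ let us sample this mixture. A predictor within total variation distance $\delta/(8s(N+1))$ recovers $f$, by rounding $h$, outside a set of mass $\delta$. Thus even this case contains distribution-free learning of disjoint DNF formulas.
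\end{remark}

\section{Other Related Work}\label{app:related}

Rank and the rule for selecting cells adapt Littlestone's standard optimal algorithm \cite{Lit}. Deleting many outliers for each good sample is the principle behind filtering in robust statistics \cite{DKS}. Lemma~\ref{lem:fit} is a density version of the boosting used for multicalibration and omniprediction \cite{HKRR,GKRSW}. Low-degree approximations are transferred through a sampler, as in Lemma~\ref{lem:shallow}, in recent work on learning constant-depth circuits under graphical models \cite{CGMV,FYYZ}. The idea of removing exactly one component per step, used in Theorem~\ref{thm:equiv}, is adapted from a lower bound for latent Markov decision processes \cite{KECM}. For Gaussian location mixtures, another application in \cite{FL}, density estimation without separation is now possible in polynomial time \cite{TH}.

\end{document}
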